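# The Lipschitz Price of Entangling Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impossibility theorem of Locatello et al. (2019) entangles any factorized prior by transforming it to a Gaussian, rotating, and transforming back. We ask how large a Lipschitz constant entanglement requires. Call a map $\varepsilon$-entangling if every output coordinate, viewed together with any $1/\varepsilon$ inputs, is $\varepsilon$-close to a fresh draw from the prior. For a class containing all log-concave priors, we prove that the Lipschitz constant can stay bounded as $\varepsilon\to0$ exactly when the prior is a Lipschitz image of a Gaussian. For the priors proportional to $e^{-|x|^p}$ with $1\le p<2$, the least constant has exact order $(\log 1/\varepsilon)^{(2-p)/4}$. Non-Gaussianity therefore obstructs nonlinear mixing at every finite Lipschitz constant, uniformly in the dimension, although the obstruction is weak. The optimal order is attained by sparse coding.

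## 1 Introduction

A latent variable model draws independent factors $z_1,\dots,z_d$ from a prior $\mu$ and generates an observation from them. Locatello et al. (2019) proved that the observations do not determine the factors. Their proof uses the maps

$$f_A(z)=\tau\big(A\,\tau^{-1}(z)\big).\tag{1}$$

Here $A$ is an orthogonal matrix without zero entries, and $\tau$ is the increasing map carrying $\mathcal N(0,1)$ to $\mu$, applied coordinatewise. Each $f_A$ preserves the prior and has no vanishing partial derivatives. The authors stress that the prior need not be rotation invariant.

The regularity of $f_A$ does depend on the prior. For the Gaussian it is an isometry, while for the Laplace prior it is not even Lipschitz. This matters because two models with bi-Lipschitz generators and the same data distribution are related by a Lipschitz change of factors. Is the loss of regularity an artifact of (1), or does every way of entangling such a prior suffer from it?

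The question calls for a statistical notion of entanglement, since nonzero derivatives can be tiny. For example, in the Householder matrices of the original proof, all but one of the diagonal entries are $1-O(1/d)$. We will instead require that no output coordinate reveals much about any small group of factors.

**Our contributions.**

- We characterize the priors that can be entangled with a bounded Lipschitz constant, among those that are Lipschitz images of the Laplace law. Under a curvature bound, this is possible only if the maps (1) are themselves uniformly bi-Lipschitz.
- For the priors $e^{-|x|^p}$ with $1\le p<2$, we show that most outputs of a prior-preserving Lipschitz map carry information about a bounded group of factors. The bounds do not depend on $d$.
- We construct maps with the correct marginals that match this information bound, which determines the exact growth rate of the Lipschitz constant.

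## 2 Other related work

Linear ICA is identifiable for non-Gaussian sources by the Darmois–Skitovich theorem (Comon, 1994), whereas nonlinear ICA is not (Hyvärinen and Pajunen, 1999). The closest positive results concern local isometries (Horan et al., 2021) and maps near them (Buchholz and Schölkopf, 2024; Nelson et al., 2026). They recover the factors approximately, but become vacuous at large distortion. Our conclusion is weaker than recovery, but holds at every Lipschitz constant and needs no inverse. Other results exploit singularities of the prior (Barin-Pacela et al., 2024; Manring and Huang, 2026), which we do not need. Jaini et al. (2020) show that Lipschitz maps cannot turn light tails into heavy ones. That gives no obstruction when inputs and outputs have the same law.

Lipschitz functions for the $\ell_\infty$ metric are close to functions of few variables (Austin, 2016), as are most coordinates of $\ell_1$-Lipschitz maps between discrete tori (Benjamini et al., 2016). Rotations show that this fails for the Euclidean metric studied here. We do share the latter paper's device of averaging over outputs.

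Our lower bounds use methods from Boolean analysis. Lemma A.1 is a weighted variant of the argument of Bourgain (1999) and of global hypercontractivity (Keevash et al., 2019). The resampling step in Appendix B follows the random restriction approach of Eldan et al. (2022). The principle that functions without influential variables behave like functions of Gaussians is due to Mossel et al. (2010). Our construction combines the tribes function (Ben-Or and Linial, 1985) with the elastic net (Zou and Hastie, 2005).

## 3 The price of entanglement

Throughout, $\mu$ has a density, $z\sim\mu^{\otimes d}$, and Lipschitz constants refer to Euclidean norms.

**Definition.** A map $f:\mathbb R^d\to\mathbb R^d$ is *$\varepsilon$-entangling* if, for every $k$ and every $J\subseteq[d]$ with $|J|\le1/\varepsilon$,

$$d_{\rm TV}\Big(\operatorname{law}\big(f_k(z),z_J\big),\ \mu^{\otimes(1+|J|)}\Big)\le\varepsilon .$$

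The *price* $L_\mu(\varepsilon)$ is the infimum of $\operatorname{Lip}(f)$ over all $d$ and all such $f$.

The definition requires neither invertibility nor joint independence of the outputs. Lower bounds on the price thus apply in particular to prior-preserving bijections.

Let $H$ denote the normalized Sylvester–Hadamard matrix, whose size is a power of two. A Gaussian computation gives

$$I\big((f_H)_k(z);z_J\big)=-\tfrac12\log(1-|J|/d).$$

By Pinsker's inequality, $f_H$ is $\varepsilon$-entangling for large $d$. Hence only the Lipschitz constant is at issue.

We write $\mu_p$ for the law with density proportional to $e^{-|x|^p}$, so that $\mu_1$ is the Laplace law.

## 4 Key results

All proofs are in the appendices.

### 4.1 Which priors can be entangled at a bounded price?

**Theorem 1.** *Let $\mu$ be a Lipschitz image of the Laplace law. The following are equivalent.*

*(a) $\sup_{\varepsilon>0}L_\mu(\varepsilon)<\infty$.*

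*(b) $\mu$ is a Lipschitz image of $\mathcal N(0,1)$.*

*If $\mu$ has density $e^{-V}$ with $V\in C^2(\mathbb R)$ and $\sup V''<\infty$, they are also equivalent to:*

*(c) The maps (1) are bi-Lipschitz, with a constant independent of $d$ and $A$.*

Every log-concave law is a Lipschitz image of the Laplace law, since its density is at least a constant times $\min(F,1-F)$, where $F$ is its distribution function. Some such hypothesis is needed. For Cauchy factors, the 1-Lipschitz map with $f_k(z)=d^{-1}\sum_jz_j$ is $\varepsilon$-entangling for large $d$.

The uniform prior, which Locatello et al. single out, satisfies (b). For it one can also preserve the joint law.

**Proposition 2.** *For every $\varepsilon>0$ there are a dimension $d$ and a 13-Lipschitz, $\varepsilon$-entangling map that preserves the uniform law on $[0,1]^d$ exactly.*

**Implications.** Under the curvature bound, Theorem 1 is a nonlinear counterpart of the Darmois–Skitovich theorem: only bi-Lipschitz reparametrizations of the Gaussian can be mixed completely at a bounded price. The logistic prior, for example, cannot.

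### 4.2 How much does a Lipschitz map have to leak?

**Theorem 3.** *Let $1\le p<2$, $L\ge1$ and $z\sim\mu_p^{\otimes d}$. Suppose that $f:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and that $f_k(z)\sim\mu_p$ for every $k$. Then for at least 99% of the indices $k$ there is a set $J$ with*

$$|J|\le CL^{2p/(2-p)},\qquad I\big(f_k(z);z_J\big)\ge\exp\big(-CL^{4/(2-p)}\big).$$

*The constant $C$ depends only on $p$.*

**Implications.** Consider two models of the same data with Laplace priors, related by an $L$-Lipschitz map. Most factors of the second carry at least $e^{-O(L^4)}$ nats about some $O(L^2)$ factors of the first, however many factors there are. With Gaussian priors the corresponding information can be $O(1/d)$ already at $L=1$.

### 4.3 Are rotations the cheapest way to entangle?

A natural Lipschitz substitute for (1) is to standardize $z$, rotate it by $H$, and apply $\tau$ clipped at its $\varepsilon$-quantiles. Its Lipschitz constant has order $(\log1/\varepsilon)^{(2-p)/(2p)}$. This is not optimal.

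**Theorem 4.** *For $1\le p<2$ and all sufficiently small $\varepsilon$,*

$$c\,(\log 1/\varepsilon)^{(2-p)/4}\ \le\ L_{\mu_p}(\varepsilon)\ \le\ C\,(\log 1/\varepsilon)^{(2-p)/4},$$

*where $c,C>0$ depend only on $p$. The upper bound is attained in every dimension $d\ge\varepsilon^{-C}$ by a map whose coordinates have law exactly $\mu_p$.*

The construction uses a rotation for typical output values. A rare, large output occurs when one of very many groups of inputs is jointly large, so no particular group is informative. Different outputs must share inputs, and a sparse coding step resolves the resulting conflicts.

**Implications.** For Laplace factors the price is $\Theta((\log1/\varepsilon)^{1/4})$. In particular, a Lipschitz constant of order $(\log d)^{1/4}$ is necessary and sufficient to make the leakage polynomially small in $d$.

## 5 Conclusions

The impossibility theorem treats all factorized priors alike. A Lipschitz constraint separates them at the Gaussian, and for tails between exponential and Gaussian we have determined by how much. Two questions remain open.

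**Exact bijections.** Our lower bounds cover prior-preserving bijections. However, the maps of Theorem 4 match only the marginals, and neither they nor the maps of Proposition 2 are injective. Beyond case (c) of Theorem 1, we do not know whether bijections with the exact joint law attain the same price.

**Single factors.** Theorem 3 concerns bounded groups. We do not know whether it holds with $|J|=1$, the case measured by scores such as the mutual information gap.

## A Two lemmas

Positive constants $c,C$ depend only on $p$ and may change from line to line. Besides the Efron–Stein, Berry–Esseen and Pinsker inequalities, we use three published facts.

- **(P)** A log-concave law on $\mathbb R$ with variance $\sigma^2$ satisfies $\operatorname{Var}u\le12\sigma^2\,\mathbb E(u')^2$ for Lipschitz $u$ (Bobkov, 1999).
- **(BH)** Under $\mu_1^{\otimes d}$, every Lipschitz $h$ satisfies $\mathbb E|h-\operatorname{med}h|\le2\sqrt6\,\mathbb E|\nabla h|$ (Bobkov and Houdré, 1997).
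- **(CLT)** Standardized sums of i.i.d. variables with a density and finite variance converge to $\mathcal N(0,1)$ in total variation (Prokhorov, 1952).

Let $\mathbb E_j$ integrate out $z_j$, and let $D_S=\prod_{j\in S}(1-\mathbb E_j)$. The Hoeffding decomposition $h=\sum_Sh_S$ has orthogonal components $h_S=D_S\mathbb E[h\mid z_S]$.

**Lemma A.1.** *Let $\Omega$ be a finite probability space with a cost $\kappa:\Omega\to[1,\infty)$, and put $\kappa(z_S)=\sum_{j\in S}\kappa(z_j)$. Let $m\ge1$, let $h:\Omega^d\to[0,1]$ satisfy $\mathbb Eh\le\alpha$, and set*

$$W=\sum_S\mathbb E\big[h_S^2\,1\{\kappa(z_S)\le m\}\big].$$

*Then there are $J$ and $y\in\Omega^J$ with $\kappa(y)\le m$ and $\mathbb E[h\mid z_J=y]\ge2^{-11m}(W/\alpha)^3$.*

*Proof.* We start with a symmetrization inequality. If the Hilbert space valued functions $g_S(z_S)$ satisfy $\mathbb E_jg_S=0$ for $j\in S$, then

$$\mathbb E\Big|\sum_S2^{-|S|}g_S\Big|^4\le\mathbb E\Big(\sum_S|g_S|^2\Big)^2.\tag{2}$$

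Write the sum on the left as $a+b/2$, where $a$ collects the sets not containing $d$. Since $\mathbb E_db=0$,

$$\mathbb E_d|a+b/2|^4\le\mathbb E_d\Big[|a|^4+\tfrac32|a|^2|b|^2+\tfrac12|a||b|^3+\tfrac1{16}|b|^4\Big]\le\mathbb E_d\big(|a|^2+|b|^2\big)^2.$$

Fixing $z_d$ and applying induction to the pair $(a,b)$ proves (2).

Put $u_S=h_S1\{\kappa(z_S)\le m\}$, which vanishes if $|S|>m$. Take $g_S=D_Su_S$ and $X=\sum_S2^{-|S|}g_S$. By Hölder's inequality,

$$2^{-m}W\le\sum_S2^{-|S|}\,\mathbb E[h_Su_S]=\mathbb E[hX]\le\alpha^{3/4}\|X\|_4.\tag{3}$$

Define $v_I=\sum_{S\supseteq I}\mathbb E[u_S^2\mid z_I]$. Since $g_S=\sum_{I\subseteq S}\pm\mathbb E[u_S\mid z_I]$, we have $\sum_Sg_S^2\le2^m\sum_Iv_I$. The variables $v_I$ and $v_{I'}$ are independent given $z_{I\cap I'}$. Grouping pairs by $J=I\cap I'$ in (2) gives

$$\mathbb EX^4\le4^m\sum_J\mathbb E\Big(\sum_{I\supseteq J}\mathbb E[v_I\mid z_J]\Big)^2\le16^m\sum_J\mathbb Ev_J^2 .$$

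Let $\delta$ be the maximum of $\mathbb E[h\mid z_J=y]$ over all $J,y$ with $\kappa(y)\le m$. The function $v_J$ vanishes unless $\kappa(z_J)\le m$. In that case, orthogonality in the remaining variables gives

$$v_J\le\sum_{S\supseteq J}\mathbb E[h_S^2\mid z_J]=\mathbb E[(D_Jh)^2\mid z_J]\le2^{|J|}\sum_{I\subseteq J}\mathbb E[h^2\mid z_I]\le4^m\delta .$$

Also $\sum_J\mathbb Ev_J\le2^mW$. Hence $\mathbb EX^4\le2^{7m}\delta W$, and (3) finishes the proof. ∎

For a map $f$, a level $t$ and a width $w>0$, define the *ramps*

$$h_k=\min\{1,(f_k-t)_+/w\}.$$

For integers $N,R\ge1$, divide $\mathbb R$ into *cells*: intervals of length $1/N$ tiling $[-R,R]$, and the two remaining rays. Write $\tilde h$ for the conditional expectation of $h$ given the cells of all inputs. This operation commutes with the Hoeffding decomposition.

**Lemma A.2.** *Let $1\le p<2$ and $z\sim\mu_p^{\otimes d}$, and let $f:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. For at least 99% of the indices $k$,*

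$$\mathbb E(h_k-\tilde h_k)^2\le3N^{-2}\,\mathbb E|\nabla h_k|^2+2400\,L^2w^{-2}\,\mathbb P(|z_1|>R).$$

*Proof.* Given their cells, the inputs are independent and log-concave. Their variances are at most $1/(4N^2)$ on intervals and at most $2$ on rays. Efron–Stein and (P) bound the left side by

$$3N^{-2}\,\mathbb E|\nabla h_k|^2+24\sum_j\mathbb E\big[(\partial_jh_k)^2\,1\{|z_j|>R\}\big].$$

For each $j$ we have $\sum_k(\partial_jh_k)^2\le L^2/w^2$ almost everywhere. So the second term averages over $k$ to at most $24L^2w^{-2}\mathbb P(|z_1|>R)$. Apply Markov's inequality. ∎

## B Proofs of Theorem 1 and Proposition 2

**(a) implies (b).** Write each factor as a Lipschitz function of its own Laplace variable. Conditioning on a set of these variables gives the outputs the same law as conditioning on the corresponding factors. So for some fixed $L$ and every $\varepsilon$, there is an $L$-Lipschitz map $f$ of Laplace inputs $z$ with

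$$d_{\rm TV}\big(\operatorname{law}(f_k,z_J),\ \mu\otimes\mu_1^{\otimes|J|}\big)\le\varepsilon\qquad(|J|\le1/\varepsilon).\tag{4}$$

We first show that every Lipschitz $h$ with values in $[0,1]$ satisfies, for each integer $m\ge1$,

$$\sum_{|S|\ge m}\mathbb Eh_S^2\le8m^{-1/2}\,\mathbb E|\nabla h|.\tag{5}$$

Let $U$ contain each index independently with probability $1/m$, and obtain $z'$ from $z$ by resampling $z_U$. Applying (BH) in the variables $z_U$, and then Jensen's inequality over $U$, gives

$$2\sum_S\big(1-(1-1/m)^{|S|}\big)\mathbb Eh_S^2=\mathbb E(h(z)-h(z'))^2\le\mathbb E|h(z)-h(z')|\le4\sqrt{6/m}\;\mathbb E|\nabla h|.$$

This implies (5).

Let $F$ be the distribution function of $\mu$. Fix a point $t$ of differentiability with $a=1-F(t)\in(0,\frac12]$, and fix $\rho>F'(t)$. For small $w$, and then for all small $\varepsilon$, (4) shows that every ramp satisfies

$$\mathbb Eh_k\le2a,\qquad\mathbb Eh_k^2\ge a/2,\qquad\mathbb E|\nabla h_k|\le L\rho .$$

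Take $m=\lceil(64L\rho/a)^2\rceil$, so that the sum in (5) is at most $a/8$. Since $|\nabla h_k|\le L/w$, we can choose $N$ and $R$, independently of $d$ and $\varepsilon$, such that Lemma A.2 gives $\mathbb E(h_k-\tilde h_k)^2\le a/8$ for some $k$.

Apply Lemma A.1 to $\tilde h_k$ with $\kappa=1$ and $\alpha=2a$. Here $W\ge a/4$. We obtain a set $J$ with $|J|\le m$ and a product of cells $Q$ such that

$$\mathbb P(f_k>t\mid z_J\in Q)\ge2^{-11m-9}.$$

The probability of $Q$ is bounded below independently of $\varepsilon$. Letting $\varepsilon\to0$ in (4) therefore gives $a\ge2^{-11m-9}$. For $a\le2^{-40}$, letting $\rho\downarrow F'(t)$ yields

$$F'(t)\ge cL^{-1}a\sqrt{\log(1/a)}.\tag{6}$$

For the other values of $a$, use (5) with $m=1$, which says $\operatorname{Var}h_k\le8L\rho$. In the limit this becomes $a(1-a)\le8LF'(t)$, and (6) follows again.

The same argument applies to the lower tail. For $a\le\frac12$, the standard normal density at $\Phi^{-1}(a)$ is at most $Ca\sqrt{\log(1/a)}$. Thus the increasing function $\Phi^{-1}\circ F$ has derivative at least $c/L$ almost everywhere on $\{0<F<1\}$. Its inverse $\tau$ is therefore Lipschitz.

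**(b) implies (a).** Let $\psi$ be a Lipschitz map carrying $\mathcal N(0,1)$ to $\mu$, and let $\sigma^2$ be the variance of $\mu$. The map $f(z)=\psi(H(z-\mathbb Ez)/\sigma)$ has Lipschitz constant at most $\operatorname{Lip}(\psi)/\sigma$.

Fix $\varepsilon$ and let $d\to\infty$. In each Hadamard sum, the terms indexed by $J$ tend to zero in $L^2$. The remaining sum is independent of $z_J$ and tends to $\mathcal N(0,1)$ in total variation, by (CLT) applied separately to the terms of each sign. Both statements are uniform in $k$ and in $|J|\le1/\varepsilon$. Hence $f$ is $\varepsilon$-entangling for large $d$.

**Equivalence with (c).** The computation for $f_H$ in Section 3 shows that (c) implies (a). Conversely, we have seen that (a) makes $\tau$ Lipschitz. That $\tau^{-1}$ is Lipschitz is a one-dimensional form of Caffarelli's (2000) theorem, which we verify directly.

Suppose $V''\le\lambda^2$ with $\lambda>0$. Let $\mathcal I(u)=e^{-V(F^{-1}(u))}$, and let $\mathcal I_0$ be the same function for $\mathcal N(0,1)$. Then $\mathcal I\mathcal I''\ge-\lambda^2$ and $\mathcal I_0\mathcal I_0''=-1$. Both functions vanish at $0$ and $1$, because the bound on $V''$ makes $e^{-V(x)}$ at most a constant times $\mu([x-1,x+1])$. At a positive maximum of $\mathcal I-\lambda\mathcal I_0$ we would have

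$$\mathcal I''\ge-\lambda^2/\mathcal I>-\lambda/\mathcal I_0=\lambda\mathcal I_0'',$$

which is impossible. So $(\tau^{-1})'=(\mathcal I/\mathcal I_0)\circ F\le\lambda$, and (c) follows. ∎

**Proof of Proposition 2.** We use two folded coupling layers (cf. Dinh et al., 2014). Split $z=(x,y)$ into halves. Define coordinatewise $\chi(s)=2\operatorname{dist}(s,\mathbb Z)$ and $\eta(y)=\Phi(\sqrt{12}\,H(y-\frac12))$, and output

$$x'=\chi(x+\eta(y)),\qquad y'=\chi(y+\eta(x')).$$

As $\operatorname{Lip}(\eta)\le1.4$, the two halves have Lipschitz constants at most $3.5$ and $11.8$. The whole map is thus 13-Lipschitz.

For fixed $s$, the map $u\mapsto\chi(u+s)$ preserves the uniform law on $[0,1]$. So $(x',y)$ is uniform, and then so is $(x',y')$.

Let $J$ have bounded size and $d\to\infty$. Given $x$ and $y_J$, the variable $\eta_k(y)$ becomes uniform in total variation by (CLT), and hence so does $x'_k$. Given $y$ and $x_J$, the variables $x'_j$ with $j\notin J$ are independent and uniform, so the same argument applies to $y'_k$. ∎

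## C Proof of Theorem 3 and of the lower bound in Theorem 4

**A weighted inequality.** Every bounded Lipschitz $u$ with mean zero under $\mu_p$ satisfies

$$\mathbb E\big[(1+|x|)^{2p-2}u^2\big]\le C\,\mathbb E(u')^2 .$$

Indeed, let $b(x)=x(1+x^2)^{(p-2)/2}$. Then $b'$ is bounded and $b^2\le b\cdot(|x|^p)'$. Integration by parts gives

$$\mathbb E[b^2u^2]\le\mathbb E(bu^2)'\le\tfrac12\mathbb E[b^2u^2]+2\mathbb E(u')^2+C\,\mathbb Eu^2,$$

and (P) yields the claim. Now let $h$ be bounded and Lipschitz on $\mathbb R^d$. For each $j$, the functions $\partial_jh_S$ with $S\ni j$ are orthogonal and sum to $\partial_jh$. Therefore

$$\sum_S\mathbb E\Big[h_S^2\sum_{j\in S}(1+|z_j|)^{2p-2}\Big]\le C\,\mathbb E|\nabla h|^2.\tag{7}$$

**Choice of level.** Let $f$ be $L$-Lipschitz with $L\ge1$. For a large constant $B=B(p)$, put

$$T=(BL^2)^{p/(2-p)},\qquad t=T^{1/p},\qquad w=t^{1-p},\qquad a=\mu_p(t,\infty).$$

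The hazard rate of $\mu_p$ is comparable to $x^{p-1}$ for $x\ge1$. Thus $\mu_p(t+w,\infty)\ge ca$ and $e^{-2T}\le a\le e^{-T}$.

Assume only that each $f_k(z)$ has law within $e^{-3T}$ of $\mu_p$ in total variation. Then the ramps satisfy

$$\mathbb Eh_k\le2a,\qquad\mathbb Eh_k^2\ge c_0a,\qquad\mathbb E|\nabla h_k|^2\le2aL^2/w^2=2aT/B,$$

where $c_0>0$ does not depend on $B$.

**Finding the group.** Apply Lemma A.2 with $N=\lceil T\rceil$ and $R=\lceil(3T)^{1/p}\rceil$. If $B$ is large, 99% of the indices satisfy

$$\mathbb E(h_k-\tilde h_k)^2\le Ca/T+CTe^{-3T}\le c_0a/4 .$$

Fix such a $k$. Give each cell the cost $\kappa=(1+|x|)^{2p-2}$, where $x$ is its endpoint nearest to $0$, and take $m=T/100$. By Jensen's inequality, Markov's inequality and (7),

$$\sum_S\mathbb E\big[(\tilde h_k)_S^2\,1\{\kappa(z_S)>m\}\big]\le Ca/B\le c_0a/4 .$$

Lemma A.1 now applies with $W\ge c_0a/2$ and $\alpha=2a$. It gives a set $J$ and a product of cells $Q$, of total cost at most $m$, such that

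$$\mathbb P(f_k>t\mid z_J\in Q)\ge c\,2^{-11T/100}\ge e^{-T/2}.$$

**The event is not too rare.** A cell of cost $\kappa$ has probability at least

$$cN^{-1}e^{-(1+|x|)^p}\ge cN^{-1}e^{-\kappa(1+R)^{2-p}}.$$

Since $|J|\le m$, it follows that

$$\mathbb P(z_J\in Q)\ge\exp\big(-CT\log T-CT^{2/p}\big)\ge\exp(-CT^{2/p}).$$

Together with $a\le e^{-T}$, this gives

$$\mathbb P(f_k>t,\ z_J\in Q)-a\,\mathbb P(z_J\in Q)\ge\exp(-CT^{2/p}).\tag{8}$$

As $T^{2/p}=(BL^2)^{2/(2-p)}$, Pinsker's inequality proves Theorem 3.

Finally, let $f$ be $\varepsilon$-entangling. If $\varepsilon\le e^{-3T}$, the argument above applies and $|J|\le1/\varepsilon$, so (8) gives $\varepsilon\ge\exp(-CT^{2/p})$. If $\varepsilon>e^{-3T}$, this inequality is immediate. Hence $\log(1/\varepsilon)\le CL^{4/(2-p)}$, which is the lower bound in Theorem 4. ∎

## D Proof of the upper bound in Theorem 4

Let $K$ be a sufficiently large power of two, and put

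$$\beta=1-1/p,\qquad T=K^{p/(2-p)},\qquad\theta=KT/4 .$$

Note that $K=T^{1-2\beta}\le T$. We construct a $C\sqrt K$-Lipschitz map that is $e^{-c\theta}$-entangling.

The function $\Psi(u)=u\log^\beta(e/u)$ is increasing and concave on $[0,1]$, and $\Psi(u)\ge u$. The density of $\mu_p$ at $x\ge0$ is comparable to $\Psi(\mu_p(x,\infty))$.

**Step 1: group sums.** Let $y_j$ be the increasing function of $|z_j|$ whose law is the standard exponential conditioned on $[0,T]$. At tail probability $u$, the target density is at least $\max(u,e^{-T})$. This function therefore has derivative at most $C\Psi(u)/\max(u,e^{-T})\le CT^\beta$.

Let $G(s)=\mathbb P(y_1+\dots+y_K>s)$. The density of the sum is proportional to $e^{-s}D(s)$, where $D$ is the $K$-fold convolution of $1_{[0,T]}$. The function $D$ is nondecreasing up to $2\theta$. By scaling, $D(s)/s^{K-1}$ is nonincreasing, so $D(x+s)\le e^{4s/T}D(x)$ for $x\ge\theta$ and $s\ge0$. Consequently

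$$G(s-1)\le4G(s)\quad(s\le2\theta-1),\qquad G(\theta+s)\le e^{-s/2}G(\theta)\quad(s\ge0).\tag{9}$$

The first inequality and a Chernoff bound give $4^{-\theta-1}\le G(\theta)\le2^Ke^{-\theta/2}$. Choose a power of two $r$ such that $\pi(s):=rG(\theta+s)$ satisfies

$$\tfrac12e^{-3T}<\pi(0)\le e^{-3T}.$$

Then $e^{\theta/3}\le r\le4^{\theta+1}$.

**Step 2: the groups.** Let $n\ge K^2r$ be a power of two, and let $\mathbb F$ be the field with $n/K$ elements. Choose a set $\Lambda$ of $K$ nonzero elements, and additive subgroups $U_0\subset U$ of sizes $r$ and $Kr$. Index $n$ inputs by $\Lambda\times\mathbb F$. The groups are the *lines*

$$\{(l,\ al+t):l\in\Lambda\},\qquad a\in\mathbb F,\ t\in U .$$

Two lines share at most one input, and each input lies on $Kr$ lines. Sort the lines into *classes* by their slope $a$ and the coset $t+U_0$. There are $n$ classes, each consisting of $r$ disjoint lines. Translations of $\mathbb F$ by elements of $U_0$ preserve every class, and their orbits on the inputs have size $r$.

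**Step 3: sparse coding.** Let $A$ be the incidence matrix of inputs and lines. Define

$$u(y)=\operatorname*{arg\,min}_{u\ge0}\ \tfrac12|y-Au|^2+\tfrac K2|u|^2+\theta\sum_eu_e,\qquad M_k=2K\max_{e\in\text{class }k}u_e .$$

Adding the variational inequalities at two values of $y$ gives

$$K|\Delta u|^2\le\langle A\Delta u,\Delta y\rangle-|A\Delta u|^2\le|\Delta y|^2/4 .$$

The classes partition the lines, so $z\mapsto T^{-\beta}M$ is $C\sqrt K$-Lipschitz.

The optimality conditions read

$$2Ku_e=\Big(\sum_{j\in e}y_j-\theta-\sum_{e'\ne e,\ e'\cap e\ne\emptyset}u_{e'}\Big)_+ .$$

Call $e$ *active* if $\sum_{j\in e}y_j>\theta$. Inactive lines have $u_e=0$.

Condition on the inputs of a line $e$. At most $K^2r$ other lines meet it, and each is active with probability at most $G(\theta-T)\le4^{T+1}G(\theta)$. So the probability that one of them, or another line in the class of $e$, is active is at most $(K^24^{T+1}+1)e^{-3T}\le\frac12$. If none is, the class of $e$ has $M_k=(\sum_{j\in e}y_j-\theta)_+$. Summing over the possible unique active line gives the first inequality below, and a union bound gives the second:

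$$\tfrac12\pi(s)\le\mathbb P(M_k>s)\le\pi(s)\qquad(s\ge0).\tag{10}$$

**Step 4: three ranges of output values.** Take four independent blocks of $n$ inputs. Compute $M$ from the first, and apply $H$ to the second and third to obtain $Z$ and $Z'$. Call the fourth block $\zeta$. Define coordinatewise

$$X_1=\sqrt K\,|Z|,\qquad X_2=\max(M+Z',2T)^{1/p}-(2T)^{1/p},\qquad X_3=(10|\zeta|-\theta^{1/p})_+,$$

and let $X=\max(X_1,X_2,X_3)$. The function applied to $M+Z'$ is $T^{-\beta}$-Lipschitz. Hence the vector $X$ is a $C\sqrt K$-Lipschitz function of the inputs.

Fix an output coordinate and suppress its index. We claim that the density of $X$ satisfies

$$g_X(x)\le C\,\Psi(\mathbb P(X>x)).\tag{11}$$

Since $X>0$ almost surely, it suffices to prove this bound for the density $g_i$ of each $X_i$ on $(0,\infty)$. For $g_3$ it follows from the corresponding bound for $\mu_p$.

The common density $g$ of $Z$ and $Z'$ is symmetric, log-concave and bounded by $C$. The Cramér transform of $\mu_p$ is at least $c\min(v^2,|v|^p)$, so

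$$\mathbb P(Z>v)\le\exp\big(-c\min(v^2,\ n^{1-p/2}v^p)\big)\qquad(v\ge0).\tag{12}$$

As $g(v)\le\mathbb P(Z>v-1)$ for $v\ge1$, we also have $g(v)\le Ce^{-3|v|}$.

*The density $g_2$.* Put $s=(x+(2T)^{1/p})^p>2T$. By (10),

$$g_2(x)=ps^\beta\,\mathbb Eg(s-M)\le Cs^\beta\Big(e^{-3s}+\sum_{i\ge0}e^{-3|s-i|}\pi(i)\Big).\tag{13}$$

Suppose $s\le\theta-1$. Then (9) gives $\pi(i)\le4^{|s-i|+1}\pi(s)$ and $\pi(s)\ge c\,4^{-s}e^{-3T}\ge ce^{-3s}$. So $g_2(x)\le Cs^\beta\pi(s)$. This is the required bound, because $\pi(s)\le e^{-s/2}$ and $\mathbb P(X_2>x)\ge\pi(s)/4$.

Suppose $s>\theta-1$. Using $\pi(i)\le e^{-i/2}$ in (13) gives $g_2(x)\le Ce^{-s/3}$. On the other hand $1+(x+\theta^{1/p})/10\le s^{1/p}/3$, so $\mathbb P(X_3>x)\ge ce^{-s/3}$. This again gives the required bound.

In both cases we have also shown that

$$\mathbb P(X>x)\ge ce^{-3s}.\tag{14}$$

*The density $g_1$.* Put $v=x/\sqrt K$, so that $g_1(x)=2g(v)/\sqrt K$. Let $b=b(p)\ge2$ be a large constant, fixed before $K$.

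If $x\ge bT^{1/p}$, then $v^2\ge b^{2-p}x^p$ and $s\le4x^p$. By (12) and (14),

$$g_1(x)\le Ce^{-12x^p}\le C\,\mathbb P(X>x).$$

Otherwise $v\le b\sqrt T$. In this range the Berry–Esseen error $Cn^{-1/2}\le Ce^{-KT/24}$ is negligible compared with the Gaussian tail. For $v\ge1$, monotonicity gives $g(v)\le v\,\mathbb P(Z>v-1/v)$. Writing $u=\mathbb P(X_1>x)$, we obtain $g(v)\le C(1+v)u$ and $\log(e/u)\ge c(1+v)^2$, and both bounds hold trivially for $v\le1$. Finally $(1+v)^{1-2\beta}\le C\sqrt K$, so

$$g_1(x)\le C(1+v)^{2\beta}u\le C\Psi(u).$$

This proves (11).

**Step 5: exact marginals.** Let $Y=X-X'+Z''$, where $X'$ and $Z''$ are copies of $X$ and $Z$ built on fresh blocks. We have now used $9n$ inputs. Each coordinate of $Y$ is symmetric. By (11) and the concavity of $\Psi$, its density satisfies

$$g_Y(x)=\mathbb E\,g_X(x+X'-Z'')\le C\,\Psi(\mathbb P(Y>x)).$$

The increasing map carrying this law to $\mu_p$ is therefore $C$-Lipschitz. Applying it coordinatewise gives a $C\sqrt K$-Lipschitz map $f:\mathbb R^{9n}\to\mathbb R^n$ whose coordinates have law exactly $\mu_p$.

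**Step 6: leakage.** We claim that resampling any one input changes $Y_k$ by at most $e^{-c\theta}$ in $L^2$. There are three cases.

- For an input of a Hadamard block, the mean squared change is at most $CK/n$.
- For an input of a $\zeta$ block, it is at most $2\mathbb EX_3^2\le Ce^{-\theta/100}$.
- For the sparse coding blocks, (P) gives $\sum_j\mathbb E\operatorname{Var}_j(T^{-\beta}M_k)\le CK$, where $\operatorname{Var}_j$ is the variance in $z_j$. The minimizer in Step 3 is unique, so $M_k$ is invariant under the translations of Step 2. The summands are thus constant on orbits of size $r$, and each is at most $CK/r$.

Let $|J|\le n/2$, and obtain $z'$ from $z$ by resampling $z_J$. Then $(Y_k(z'),z_J)$ has the product law. Both $Y_k(z)$ and $Y_k(z')$ contain as a summand the part of $Z''_k$ that comes from inputs outside $J$. This summand is independent of all other terms and of $z_J$. Its density is unimodal and bounded by $C$, so shifting it by $\delta$ changes its law by at most $C|\delta|$ in total variation. Hence

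$$d_{\rm TV}\big(\operatorname{law}(f_k,z_J),\ \mu_p^{\otimes(1+|J|)}\big)\le C\,\mathbb E|Y_k(z)-Y_k(z')|\le C|J|e^{-c\theta}.$$

Given a small $\varepsilon$, choose the least power of two $K$ with $\theta=K^{2/(2-p)}/4\ge C_1\log(1/\varepsilon)$, where $C_1=C_1(p)$ is large. Then $1/\varepsilon\le n/2$, and the last display is at most $\varepsilon$ whenever $|J|\le1/\varepsilon$. Moreover,

$$\sqrt K\le C(\log1/\varepsilon)^{(2-p)/4},\qquad 18K^2r\le\varepsilon^{-C}.$$

For any $d\ge18K^2r$, choose a power of two $n\in(d/18,d/9]$. Ignore the unused inputs, and repeat each output at most 18 times to obtain a map on $\mathbb R^d$. This multiplies the Lipschitz constant by at most $\sqrt{18}$, which completes the proof. ∎
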